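\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{How much can extra updates delay worst-case mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The censoring inequality of Peres and Winkler applies to a monotone spin
system started at its top or bottom configuration. The standard passage to
other initial states multiplies the distance to equilibrium by the number $n$
of sites, and the mixing time by $\log n$. We prove a censoring inequality for
every initial state whose constant does not depend on $n$: it involves only
the number $q$ of spins and the range of the censored schedule. It follows
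that on graphs of polynomial growth, if some censoring of Glauber dynamics
mixes from the two extremal states in time $T$, then the full dynamics mixes
from all states in time $O(T\log(qT))$, whatever the monotone interaction.
With no assumption on the range, we replace $n$ by the square root of the
number of retained updates, up to a logarithm. We also construct monotone
systems, with as few as three spins, in which extra updates delay worst-case
mixing by an unbounded factor.
\end{abstract}

\section{Introduction}

Peres and Winkler \cite{PW} proved that in a monotone spin system, omitting
updates cannot bring the dynamics closer to equilibrium, provided that it
starts at the top or bottom configuration, or more generally from a law with
monotone density. Fill and Kahn \cite{FK} extended this to other monotone
kernels and other distances, with the same restriction on the initial law.
Holroyd \cite{Ho} gave counterexamples among systems that are not monotone.

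Here we keep monotonicity and remove the restriction on the initial state.
Mixing time is defined by the worst initial state, so this step is needed in
most applications. The only general way to take it that we know of is the
argument of Propp and Wilson \cite{PrW}, which traps all trajectories between
the extremal ones and pays a factor equal to the height of the configuration
space. With $n$ sites and $q$ spins, a censored chain that mixes from the
extremal states in time $T$ then yields the bound $O(T\log(qn))$. Sharper
comparisons are available for particular models. For instance, Lubetzky and
Sly \cite{LS1,LS2} showed that the all-plus state is essentially the worst one
for the Ising model on tori above the critical temperature, and on
bounded-degree graphs at sufficiently high temperature. Our bounds need no
condition on the temperature, on spatial mixing or on symmetry.

In outline, we prove the following.
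\begin{itemize}
\item Suppose that a schedule contains two consecutive subsequences, each of
which brings the top and bottom states within total variation distance
$\ep\le1/2$. Then it brings every state within $C\ep^2$ of equilibrium, where
$C$ depends only on $q$ and on the range of the subsequences.
\item On graphs of polynomial growth, the bound $O(T\log(qn))$ improves to
$O(T\log(qT))$. When $q$ is fixed and $T$ is polylogarithmic in $n$, the loss
drops from $\log n$ to $\log\log n$.
\item In every monotone system, one subsequence of length $m$ gives the bound
$O(q\sqrt m\,\ep\log(1/\ep))$. The exponent of $m$ is optimal, already for the
Ising model.
\item Some loss is unavoidable. Censoring can speed up the worst-case mixing of
monotone Glauber dynamics by a factor of order $\log q/\log\log q$, and that
of a systematic scan by an arbitrarily large factor when $q=3$.
\end{itemize}
The inequalities are stated in \S1.2 and proved in \S2. The examples are in \S3.

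\subsection{Terminology}

We use the setting of \cite{PW}. A {\em system}
$\langle\Omega,S,V,\pi\rangle$ has spin set $S=\{0,\dots,q-1\}$ with $q\ge2$,
a set $V$ of $n$ sites, and a strictly positive probability measure $\pi$ on
$\Omega\subseteq S^V$. An {\bf update} at $v$ resamples $\sigma_v$ from $\pi$
conditioned on the other spins. On functions it acts as an orthogonal
projection $E_v$ of $L^2(\pi)$. The system is {\bf monotone} if the law of the
new spin is stochastically increasing in $\sigma$, for the coordinatewise
order. We always assume that $\Omega$ has a top element $\top$ and a bottom
element $\bot$. The system is a {\bf Markov random field} on a graph with
vertex set $V$ if the law of the new spin at $v$ depends only on the spins at
the neighbors of $v$.

A {\bf schedule} $w$ is a finite sequence of sites. It may be random, but is
independent of the initial state and of the randomness used to resample spins.
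Let $K_w(\sigma,\cdot)$ be the law obtained from $\sigma$ by updating along
$w$. With $\|\cdot\|$ denoting total variation, put
$$
d(w)=\max_{\sigma\in\Omega}\|K_w(\sigma,\cdot)-\pi\|,\qquad
\ep(w)=\|K_w(\top,\cdot)-K_w(\bot,\cdot)\|.
$$
Thus $\ep(w)$ involves only the extremal states, and $\ep(w)\le2d(w)$. Mixing
times refer to the threshold $d\le1/4$. We say that $w$ {\bf contains}
$w_1,\dots,w_k$ if these are independent schedules, coupled with $w$ so that
their concatenation is almost surely a subsequence of $w$.

Perform each update by applying the quantile function of the conditional law
to an independent uniform variable. In a monotone system this realizes $K_w$
by a random order-preserving map $\Phi_w:\Omega\to\Omega$. If $Z$ has law $\pi$
and is independent of $\Phi_w$, then $\Phi_w(Z)$ has law $\pi$. Hence
\begin{equation}\label{coal}
d(w)\le c(w):=\P\bigl(\Phi_w(\top)\ne\Phi_w(\bot)\bigr).
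\end{equation}

A schedule has {\bf spread} at most $b$ if there are deterministic sets
$A_v\subseteq V$ with $v\in A_v$, and independent random elements
$(\xi_u)_{u\in V}$, such that
\begin{itemize}
\item $\Phi_w(\sigma)_v$ is a function of $(\sigma_u,\xi_u)_{u\in A_v}$, and
\item for each $v$, the set $N_v=\{u:A_u\cap A_v\neq\emptyset\}$ has at most
$b$ elements.
\end{itemize}
Every schedule has spread at most $n$. For a Markov random field on a subgraph
of $\Z^D$, a schedule of $T$ alternating rounds of even and odd updates has
spread $O(T^D)$, however large the subgraph is.

\subsection{Main results}

The censoring inequality \cite[Theorem 1.1]{PW} states that if the system is
monotone and $w$ contains $w'$, then $K_w(\top,\cdot)$ is stochastically
dominated by $K_{w'}(\top,\cdot)$ and is at least as close to $\pi$. Moreover,
$K_w(\top,\cdot)/\pi$ is an increasing function \cite[Lemma 2.1]{PW}.
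Reversing the order gives the corresponding statements for $\bot$. Combined
with the argument of \cite{PrW}, this shows that if $w$ contains
$w_1,\dots,w_k$, then
\begin{equation}\label{old}
d(w)\le n(q-1)\prod_{i=1}^k\ep(w_i).
\end{equation}
Our main theorem removes the factor $n$.

\begin{theorem}\label{main}
In a monotone system, let $w$ contain $w_1,\dots,w_k$, and put
$\ep=\prod_{i=1}^k\ep(w_i)$.
\begin{enumerate}
\item[(a)] Suppose that $k\ge2$, that $w_{k-1}$ and $w_k$ have spread at most
$b$, and that $\ep(w_{k-1}),\ep(w_k)\le1/2$. Then
$$
d(w)\le256\,q^2b^2\,\ep .
$$
\item[(b)] Suppose that $k\ge1$, that $w_k$ has expected length at most $m$,
where $m\ge1$, and that $\ep(w_k)\le1/2$. Then
$$
d(w)\le17\,q\sqrt m\;\ep\,\lceil\log_2(1/\ep)\rceil,
$$
where the right side is read as $0$ if $\ep=0$.
\end{enumerate}
Both bounds hold for $c(w)$ as well.
\end{theorem}

Nothing is assumed about the number or the positions of the extra updates in
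$w$. Part (a) is false for $k=1$ (Theorem~\ref{ising}). Its constant cannot be
made independent of $b$, even when $q=3$ (Theorem~\ref{three}). It implies
that $O(\log(qb))$ rounds with $\ep(w_i)\le1/2$ suffice for mixing, and in
general this cannot be improved by more than a factor of order $\log\log(qb)$
(Theorem~\ref{glauber}).

We now apply the theorem to continuous-time Glauber dynamics, in which each
site is updated at the rings of its own rate-one Poisson clock. The
interaction may be unbounded or inhomogeneous, and may include hard
constraints and boundary conditions.

\begin{theorem}\label{lattice}
Consider a monotone Markov random field on a graph whose balls of radius $r$
have at most $ar^D$ vertices, for all $r\ge1$. Let $T\ge1$, and suppose that
some schedule contained in the Glauber updates of $[0,T]$ brings each of
$\top$ and $\bot$ within distance $1/4$ of $\pi$. Then the worst-case mixing
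time of Glauber dynamics is at most
$$
C\,T\log(qT),
$$
where $C$ depends only on $a$ and $D$. By that time the monotone coupling has
coalesced with probability at least $3/4$.
\end{theorem}

\begin{proof}
All implied constants depend only on $a$ and $D$. A site with $\top_v=\bot_v$
has constant spin, and deleting it preserves the hypotheses. So assume that
there are no such sites.

Let $w^t$ be the Glauber schedule on $[0,t]$. The censoring inequality gives
$\ep(w^T)\le1/2$, so $\ep(w^{2T})\le1/4$ by Lemma~\ref{osc} below. We censor
$w^{2T}$ to obtain a schedule of small spread. A {\em chain} is a sequence of
rings at increasing times in which consecutive sites are equal or adjacent.
Put $R=\lceil2e^2aT+\log(8n)\rceil$, and form $w'$ by deleting from $w^{2T}$
every ring that ends a chain of $R+1$ rings. The expected number of such
chains is at most
$$
na^R\frac{(2T)^{R+1}}{(R+1)!}\le n\Bigl(\frac{2eaT}{R+1}\Bigr)^{R+1}\le\frac18 .
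$$
Therefore $\ep(w')\le1/4+2/8=1/2$.

Let $\xi_u$ consist of the clock at $u$ and the uniform variables attached to
its rings. Tracing the final spin at $v$ backward through the retained rings
reaches only sites within distance $R$ of $v$. Which rings at those sites are
retained is determined by the clocks within distance $2R$ of $v$. So we may
take $A_v$ to be the ball of radius $2R$, and $w'$ has spread at most
$b=a(4R)^D$.

Next we eliminate $n$ from this bound. With probability $e^{-2T}$ the clock at
$v$ does not ring, and then $\Phi_{w'}(\top)_v-\Phi_{w'}(\bot)_v\ge1$.
Lemma~\ref{squares} below thus gives
$$
ne^{-4T}\le64q^2b=O\bigl(q^2(T+\log n)^D\bigr)=O\bigl(q^2T^D\sqrt n\bigr).
$$
It follows that $\log n=O(T+\log q)$, and hence that $b=O((qT)^D)$.

Finally, $w^{2kT}$ contains $k$ independent copies of $w'$. By
Theorem~\ref{main}(a), $c(w^{2kT})\le256q^2b^22^{-k}$ for $k\ge2$, and this is
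at most $1/4$ for some $k=O(\log(qT))$.
\end{proof}

For fixed $q$, Theorem~\ref{lattice} improves the order of the bound
$O(T\log(qn))$ whenever $T=n^{o(1)}$. Taking the censored schedule to be the
whole schedule, it gives the same improvement in the comparison of \cite{PrW}
between coalescence time and mixing time.

\section{Proof of the censoring inequality for all initial states
(Theorem~\ref{main})}

Write $\osc f=\max f-\min f$, which equals $f(\top)-f(\bot)$ when $f$ is
increasing. Let $M(\sigma)=\sum_v\sigma_v$. Throughout this section the system
is monotone, so every $K_w$ maps increasing functions to increasing functions.
The first lemma is the form in which we use \cite{PW}.

\begin{lemma}\label{osc}
Let $f$ be increasing. Then $\osc(K_wf)\le\ep(w)\osc f$ for every schedule
$w$. If $w$ contains $w_1,\dots,w_k$, then
$$
\osc(K_wf)\le\osc(K_{w_1}\cdots K_{w_k}f)
\qquad\mbox{and}\qquad \ep(w)\le\prod_i\ep(w_i).
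$$
\end{lemma}

\begin{proof}
The first claim holds because $\osc(K_wf)=K_wf(\top)-K_wf(\bot)$. By
independence, the concatenation of the $w_i$ has kernel
$K_{w_1}\cdots K_{w_k}$, so the second claim is the censoring inequality at
$\top$ and at $\bot$. For the third, $K_w(\top,\cdot)/\pi$ is increasing and
$K_w(\bot,\cdot)/\pi$ is decreasing, so the set on which the former exceeds
the latter is increasing. Apply the first two claims to its indicator.
\end{proof}

Taking $f=M$ gives (\ref{old}). To do better we study the expected
discrepancies
$$
p_v(w)=\E\bigl[\Phi_w(\top)_v-\Phi_w(\bot)_v\bigr].
$$
Their sum can be large after the extremal states have mixed, but the sum of
their squares cannot. That sum, and the test function in the next proof,
appear in the work of Lubetzky and Sly \cite{LS1,LS2} on the high-temperature
Ising model. Here we need a bound that is linear in $\ep(w)$.

\begin{lemma}\label{squares}
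If $w$ has spread at most $b$ and $\ep(w)\le1/2$, then
$$
\Bigl(\sum_vp_v(w)^2\Bigr)^{1/2}\le16\,q\sqrt b\;\ep(w).
$$
\end{lemma}

\begin{proof}
Write $p_v=p_v(w)$, let $\rho$ be the left side, and assume $\rho>0$. Put
$X=\Phi_w(\top)$, $Y=\Phi_w(\bot)$ and $s=q\sqrt b\,\rho$, and define
$$
F(\sigma)=\sum_up_u\sigma_u,\qquad F_v(\sigma)=\sum_{u\notin N_v}p_u\sigma_u .
$$
Then $\E F(X)-\E F(Y)=\rho^2$, and $0\le F-F_v\le s$ by Cauchy--Schwarz.
The spins $X_u$ and $X_{u'}$ are independent unless $u'\in N_u$, so
$$
\Var F_v(X)\le\frac{q^2}4\sum_u\sum_{u'\in N_u}p_up_{u'}\le\frac{s^2}4,
$$
and likewise for $Y$. Let $G_v$ be the event that $F_v(X)$ and $F_v(Y)$ are
both within $2s$ of their means. Chebyshev's inequality gives
$\P(G_v)\ge7/8$. Moreover, $G_v$ depends only on the $\xi_u$ with
$u\notin A_v$, so it is independent of $X_v-Y_v$.

The interval $I=[\,\E F(Y)-3s,\ \E F(X)+3s\,]$ has length $\rho^2+6s$. Let $G$
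be the event that $F(X)$ and $F(Y)$ both lie in $I$. On $G_v$ we have
$$
\E F(Y)-3s\le F(Y)\le F(X)\le\E F(X)+3s,
$$
so $G_v\subseteq G$ for every $v$. Let $f(\sigma)$ be the point of $I$ nearest
to $F(\sigma)$. Since $f$ is increasing and $X\ge Y$,
$$
f(X)-f(Y)\ge{\bf1}_G\sum_vp_v(X_v-Y_v)\ge\sum_vp_v(X_v-Y_v){\bf1}_{G_v}.
$$
Taking expectations yields $\ep(w)(\rho^2+6s)\ge\frac78\rho^2$. As
$\ep(w)\le1/2$, we get $\frac38\rho^2\le6s\,\ep(w)$, which is the claim.
\end{proof}

A second round converts this bound on squares into a bound on the sum. The
mechanism is the doubling argument for attractive systems used by Aizenman and
Holley \cite{AH}, which we apply site by site.

\begin{lemma}\label{double}
If $w$ and $w'$ have spread at most $b$, and $\ep(w),\ep(w')\le1/2$, then
$$
\osc(K_wK_{w'}M)\le256\,q^2b^2\,\ep(w)\ep(w').
$$
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_w$ and $\Phi'=\Phi_{w'}$ be independent, and let $A_v$ be the
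sets associated with $w'$. For each $v$,
$$
\Phi'(\Phi(\top))_v-\Phi'(\Phi(\bot))_v\le
\bigl(\Phi'(\top)_v-\Phi'(\bot)_v\bigr)
\sum_{u\in A_v}\bigl(\Phi(\top)_u-\Phi(\bot)_u\bigr).
$$
Indeed, if the sum vanishes, then so does the left side. Otherwise the sum is
at least one, and the inequality follows from the monotonicity of $\Phi'$.
Taking expectations and summing over $v$ gives
$$
\osc(K_wK_{w'}M)\le\sum_v\sum_{u\in A_v}p_v(w')p_u(w).
$$
If $u\in A_v$, then $u\in N_v$ and $v\in N_u$. So each $v$ and each $u$ occurs
in at most $b$ terms. By Cauchy--Schwarz the double sum is at most
$b\,(\sum_vp_v(w')^2)^{1/2}(\sum_up_u(w)^2)^{1/2}$, and Lemma~\ref{squares}
completes the proof.
\end{proof}

When the spread is large, a Poincar\'e inequality takes the place of
independence. The passage from monotone contraction to a spectral gap is
standard; see, e.g., \cite{W}.

\begin{lemma}\label{poincare}
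If $w$ has expected length at most $m$ and $\ep(w)\le1/2$, then every function
$f$ on $\Omega$ satisfies
$$
\Var_\pi f\le12\,m\max_v\|f-E_vf\|_2^2,
$$
where $\|\cdot\|_2$ is the norm of $L^2(\pi)$.
\end{lemma}

\begin{proof}
Let $K=K_w$. Its adjoint $K^*$ is the kernel of the reversed schedule, so
Lemma~\ref{osc} gives $\osc((K^*K)^tg)\le2^{-t}\osc g$ for increasing $g$.
Every function is a difference of two increasing functions, as one sees by
adding a large multiple of $M$. Hence $K^*K$ has no eigenvalue above $1/2$ on
functions of mean zero. For such a function $f$ it follows that
$\|f-Kf\|_2\ge(1-2^{-1/2})\|f\|_2$, so
$\Var_\pi f\le12\|f-Kf\|_2^2$. This last inequality is unchanged by adding a
constant to $f$.

By orthogonality, for any $g$,
$$
\|f-E_vg\|_2^2=\|f-E_vf\|_2^2+\|E_v(f-g)\|_2^2\le\|f-E_vf\|_2^2+\|f-g\|_2^2 .
$$
Induction gives the familiar bound
$\|f-E_{v_1}\cdots E_{v_\ell}f\|_2^2\le\sum_i\|f-E_{v_i}f\|_2^2$.
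Now average over the schedule, using Jensen's inequality.
\end{proof}

The next step is the argument of Gromov and Milman \cite{GM}.

\begin{lemma}\label{tail}
Under the hypotheses of Lemma~\ref{poincare}, let $s=7q\sqrt m$ and let $M_0$
be a median of $M$ under $\pi$. Then $\pi(|M-M_0|>js)\le2^{-j}$ for all
integers $j\ge0$.
\end{lemma}

\begin{proof}
Fix $t\ge M_0$ and let $f=(M-t)_+$. Since $\pi(f>0)\le1/2$,
$$
\Var_\pi f\ge\tfrac12\|f\|_2^2\ge\tfrac12s^2\,\pi(M>t+s).
$$
Let $\sigma$ have law $\pi$ and let $\sigma'$ be its update at $v$. The pair is
exchangeable, so
$$
\|f-E_vf\|_2^2=\E\bigl(f(\sigma)-f(\sigma')\bigr)_+^2\le q^2\,\pi(M>t).
$$
Lemma~\ref{poincare} now gives $\pi(M>t+s)\le\frac{24}{49}\pi(M>t)$. Thus
$\pi(M>M_0+js)\le2^{-j-1}$, and the same argument applies to $-M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
By (\ref{coal}) it suffices to bound $c(w)$. Put $X=\Phi_w(\top)$ and
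$Y=\Phi_w(\bot)$. If $X\ne Y$, then $M(X)-M(Y)\ge1$.

For (a), Lemma~\ref{osc} gives
$$
c(w)\le\osc(K_wM)\le\ep(w_1)\cdots\ep(w_{k-2})\,\osc(K_{w_{k-1}}K_{w_k}M),
$$
and Lemma~\ref{double} bounds the last factor.

For (b), apply Lemma~\ref{tail} to $w_k$. Let $f(\sigma)$ be the point of the
interval $[M_0-js-1,\,M_0+js+1]$ nearest to $M(\sigma)$. Let $Z'$ be the image
under $\Phi_w$ of an independent sample from $\pi$. Then $Z'$ has law $\pi$
and $Y\le Z'\le X$. If $X\ne Y$ and $|M(Z')-M_0|\le js$, then
$f(X)-f(Y)\ge1$. Consequently, by Lemma~\ref{osc},
$$
c(w)\le2^{-j}+\osc(K_wf)\le2^{-j}+(2js+2)\ep .
$$
If $\ep=0$, let $j\to\infty$. Otherwise take
$j=\lceil\log_2(1/\ep)\rceil\ge1$, which gives
$c(w)\le(3+14jq\sqrt m)\ep\le17jq\sqrt m\,\ep$.
\end{proof}

\section{Comparison of censored and uncensored schemes}

One might hope that $d(w)\le d(w')$ whenever $w$ contains $w'$, or at least
that worst-case mixing times compare up to a constant. The examples in this
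section rule out both. In each of them the censored schedule mixes from
{\em every} initial state, which is more than Theorem~\ref{main} assumes.
Unlike the examples of \cite{Ho}, all these systems are monotone.

\begin{theorem}\label{ising}
For $n=3N$ with $N\ge10$, there is a ferromagnetic Ising model with external
fields on $n$ sites, and a schedule $w$ containing a schedule $w'$ of spread at
most $3$ and length $O(n\log n)$, such that
$$
d(w')=O(n^{-1/2})\qquad\mbox{and}\qquad d(w)\ge0.99 .
$$
\end{theorem}

\begin{proof}
Take $N$ independent copies of a path $x,y,z$, with spins in $\{0,1\}$ and
weight
$$
\exp\bigl(-J\sigma_x(1-\sigma_y)-2J\sigma_y(1-\sigma_z)\bigr).
$$
The schedules will not depend on $J$, so by continuity we may work in the
limit $J\to\infty$. There, an update chooses uniformly among the spins of
largest weight. The stationary law of a path becomes the uniform measure $U$
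on the set $\Gamma$ of four configurations with
$\sigma_x\le\sigma_y\le\sigma_z$.

Updating $x$ and then $z$ sends every configuration into $\Gamma$. Updates
preserve $\Gamma$ and $U$, and the sequence $x,y,z$ sends each element of
$\Gamma$ to $(0,0,0)$ with probability at least $1/8$. Hence some sequence of
length $O(\log N)$ brings every configuration of the path within $N^{-2}$ of
$U$. Call it the preparation.

Let $\theta=10/N$. In $w'$, each path is independently prepared with
probability $1-\theta$, and then, in either case, receives the updates $x,z$.
To form $w$, replace each final pair $x,z$ by $x,y,z$.

Up to a total error of $1/N$, the outcome of $w'$ from any start is a product
of measures $(1-\theta)U+\theta\nu$, where each $\nu$ is carried by $\Gamma$.
Each factor has $\chi^2$-distance at most $3\theta^2$ from $U$. Therefore
$$
d(w')\le\frac1N+\frac12\sqrt{(1+3\theta^2)^N-1}=O(N^{-1/2}).
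$$
Now run $w$ with every path started at $(0,1,0)$. On an unprepared path,
$\sigma_x$ becomes $1$ with probability $1/2$, after which $\sigma_y$ becomes
$0$. So some path ends outside $\Gamma$ with probability at least
$1-(1-\theta/2)^N\ge1-e^{-5}>0.99$.
\end{proof}

Thus Theorem~\ref{main}(a) needs two rounds, and $\sqrt m$ in
Theorem~\ref{main}(b) cannot be replaced by a smaller power of $m$. In this
example a second round repairs the damage. In the next two, the damage
survives many rounds.

\begin{theorem}\label{glauber}
For every large integer $L$ there is a monotone system with $n=L^2$ and
$\log q=\Theta(L\log L)$ with the following properties. Continuous-time
Glauber dynamics has mixing time at least $\frac12L\log L$. A censored version
of it brings every initial state within $1/4$ of $\pi$ at time $18\log L$.
\end{theorem}

The ratio of these times is of order $\log q/\log\log q$. Since the spread is
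at most $n\le q$, this gives the near-optimality of $\log(qb)$ claimed in
\S1.2. By the censoring inequality, the uncensored dynamics also mixes from
$\top$ and $\bot$ by time $18\log L$, so these are far from being its worst
initial states.

A {\em systematic scan} updates every site once, in a fixed order.

\begin{theorem}\label{three}
For every $L\ge2$ there is a monotone system with $q=3$, and a systematic scan,
such that some subsequence of six successive scans has $d\le1/4$, while $L-1$
successive uncensored scans have $d\ge3/4$.
\end{theorem}

\subsection{Travelling marks}

Both theorems come from one construction, in which a rare spin value is handed
from each block of sites to the next. The extra updates make the handover
possible.

Partition $V$ into blocks $V_1,\dots,V_L$. The sites of $V_j$ take spins in an
interval $S_j$, and $\Omega=\prod_jS_j^{V_j}$. Certain spins in $S_j$ are
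called {\em marks}. Let $r(\sigma)$ be the least $j$ such that $V_j$ carries a
mark, with $r=\infty$ if there is none. Block $j$ is {\em triggered} if
$r=j-1$. This event depends only on the earlier blocks.

Fix a function $H$ on $\Omega$ and, for each $j$, two weight functions on
$S_j$. The first, $\alpha_j$, is positive. The second, $\beta_j$, is zero on
marks and positive elsewhere. An {\em ideal update} at $v\in V_j$ chooses the
spin $s$ with probability proportional to
$$
e^{H(\sigma_v^s)}\alpha_j(s)\ \mbox{ if block $j$ is triggered},\qquad
e^{H(\sigma_v^s)}\beta_j(s)\ \mbox{ otherwise}.
$$
Here $\sigma_v^s$ is $\sigma$ with the spin at $v$ set to $s$. Call the ideal
updates {\em strictly monotone} if raising a spin $\sigma_u$, $u\ne v$, by one
always strictly increases the probability of $\{s\ge t\}$, for every
$t\in S_j$ other than the least.

\begin{lemma}\label{realize}
Suppose that the ideal updates are strictly monotone, and that under ideal
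updates
\begin{enumerate}
\item[(i)] the schedule $w'$ brings every configuration within $1/10$ of a
fixed measure $U$ carried by configurations without marks, and
\item[(ii)] from some configuration, the schedule $w$ ends with a mark present
with probability at least $9/10$.
\end{enumerate}
Then there is a monotone system on $\Omega$ with $d(w')\le1/4$ and
$d(w)\ge3/4$.
\end{lemma}

\begin{proof}
Let $\tilde\beta_j$ equal a constant $\delta_j>0$ on marks and $\beta_j$
elsewhere. Define $\pi(\sigma)$ to be proportional to $e^{H(\sigma)}$ times a
product over sites, in which $v\in V_j$ contributes $\alpha_j(\sigma_v)$ if
block $j$ is triggered and $\tilde\beta_j(\sigma_v)$ if not.

Consider an update at $v\in V_j$ under $\pi$. If block $j$ is triggered, then
$r=j-1$ whatever the new spin, so the update is exactly ideal. Otherwise, all
unmarked choices of the spin give the same $r$, so their weights are in the
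ideal proportions. A marked choice carries the factor $\delta_j$. It can also
change the factors in later blocks, but by a ratio that does not involve
$\delta_1,\dots,\delta_j$. Choosing $\delta_L,\delta_{L-1},\dots,\delta_1$
small enough in turn therefore makes all update probabilities as close to the
ideal ones as we wish.

Strict monotonicity consists of finitely many strict inequalities, so for such
a choice the system is monotone. Since schedules are almost surely finite, we
can also arrange that (i) and (ii) hold for the true updates with constants
$1/8$ and $7/8$. Averaging (i) over a stationary start gives
$\|\pi-U\|\le1/8$. Both conclusions follow.
\end{proof}

For $i=0,1,2$, let $C_i$ be the union of the blocks $V_j$ with
$j\equiv i\pmod3$. A {\em pass} over a set of sites is a sequence of updates
within that set which visits each of its sites.

\begin{lemma}\label{clean}
Under ideal updates, successive passes over $V,C_0,C_1,C_2,C_0$ remove all
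marks, and no mark appears afterward.
\end{lemma}

\begin{proof}
An update can produce a mark only in block $r+1$. Hence $r$ never decreases,
and no mark appears once $r=\infty$. After the pass over $V$, any mark in a
block $i$ was produced at a moment when $r=i-1$. From then on, therefore, all
marks lie in blocks $r$ and $r+1$.

Suppose that $r=j<\infty$ after that pass. Then $r$ stays equal to $j$ until
the first subsequent pass over the class of $j$ begins. No block of this class
is triggered while $r\in\{j,j+1,\infty\}$. So this pass creates no marks and
clears block $j$, leaving marks at most in block $j+1$. The next pass is over
the class of $j+1$, and removes those in the same way.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{glauber}]
Let each block have $L$ sites, and put
$$
\gamma=L^{-5},\qquad B=108L/\gamma^2,\qquad m_j=B^j,\qquad J_j=9/(\gamma m_j).
$$
Take $S_j=\{0,\dots,2m_j+1\}$, so that $q=2B^L+2$. The marks are
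$1,3,\dots,2m_j-1$, and $\alpha_j=1-\gamma$ on them. On $2,4,\dots,2m_j$ put
$\alpha_j=\gamma$ and $\beta_j=1$. On the two endpoints of $S_j$ put
$\alpha_j=\beta_j=\gamma m_j$. Let $\psi_j$ equal $-1$ at the lower endpoint,
$1$ at the upper endpoint, and $0$ elsewhere. For a small $\eta>0$, set
$$
H(\sigma)=\sum_{i<j}J_j\sum_{u\in V_i}\sum_{v\in V_j}\sigma_u\psi_j(\sigma_v)
+\eta\sum_{\{u,v\}}\sigma_u\sigma_v,
$$
where the last sum is over all pairs of distinct sites.

An ideal update at $v\in V_j$ gives $s$ the weight
$\omega(s)e^{h\psi_j(s)+gs}$, where $\omega$ is $\alpha_j$ or $\beta_j$ and
$$
h=J_j\sum_{i<j}\sum_{u\in V_i}\sigma_u,\qquad
g=\sum_{i>j}J_i\sum_{u\in V_i}\psi_i(\sigma_u)+\eta\sum_{u\ne v}\sigma_u .
$$
Summing geometric series gives $0\le h\le6LJ_jm_{j-1}=\gamma/2$. The first
term of $g$ has absolute value at most $2LJ_{j+1}=\gamma/(6m_j)$. We may
therefore fix $\eta$ so that always $|g|(2m_j+1)\le\gamma$.

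We check strict monotonicity. Raising another spin by one strictly increases
$g$. Since both endpoints have positive weight, this strictly increases each
nontrivial upper tail. The only other effect occurs when the raised spin is in
an earlier block. Then $h$ increases by $J_j$, and $\omega$ may switch between
$\alpha_j$ and $\beta_j$. Hold $g$ fixed, and consider the total weights of
$\{s<t\}$ and of $\{s\ge t\}$. A switch transfers $\omega$-weight $1-\gamma$
within each pair $\{2i-1,2i\}$. The pairs not split by $t$ change either total
by at most
$$
\sum_{i=1}^{m_j}|e^{2ig}-e^{(2i-1)g}|\le e^\gamma-1 .
$$
At most one pair is split, and it contributes at most $e^\gamma$. So the switch
changes each total by less than $2$. On the other hand, the increase in $h$
raises the weight of the upper endpoint, and lowers that of the lower
endpoint, by at least $\gamma m_jJ_je^{-\gamma}=9e^{-\gamma}>2$. Thus the
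weight of $\{s\ge t\}$ rises and that of $\{s<t\}$ falls, as required.

All the exponential factors lie in $[e^{-2\gamma},e^{2\gamma}]$. Hence an
untriggered ideal update is within $O(\gamma)$ of the uniform law on
$\{2,4,\dots,2m_j\}$, and a triggered one produces a mark with probability
$1-O(\gamma)$. Let $U$ be the product of these uniform laws over all sites.

To define $w'$, use six time intervals of length $3\log L$, and retain in them
the rings in $V,C_0,C_1,C_2,C_0,V$ respectively. All six are passes with
probability at least $1-6/L$. In that case, by Lemma~\ref{clean}, every update
in the last interval is untriggered. That interval has $3L^2\log L$ rings on
average. Coupling each with an independent uniform spin shows that the final
law is within $O(1/L+\gamma L^2\log L)=o(1)$ of $U$. This proves (i) of
Lemma~\ref{realize}.

Let $w$ be the Glauber schedule up to time $\frac12L\log L$, and start with
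marks on exactly the sites of $V_1$. With probability
$1-O(\gamma L^3\log L)=1-o(1)$, every triggered update produces a mark. So we
may study the process, determined by the clocks, in which an update produces a
mark exactly when its block is triggered.

Let $\tau_j$ be the first time that $r>j$, so $\tau_0=0$. Condition on the past
at time $\tau_{j-1}$, and suppose that $V_j$ then carries at least $L/2$ marks.
In the next $\frac12\log L$ units of time, each clock independently stays
silent with probability $L^{-1/2}$. Thus $\tau_j-\tau_{j-1}>\frac12\log L$
except with probability $(1-L^{-1/2})^{L/2}\le e^{-\sqrt L/2}$. If $j<L$, at
least $L/2$ clocks of $V_{j+1}$ ring in this period, except with probability
$2^LL^{-L/4}$. When both events occur, $V_{j+1}$ carries at least $L/2$ marks
at time $\tau_j$. By induction and a union bound over $j$, we have
$\tau_L>\frac12L\log L$ with probability $1-o(1)$. This proves (ii).
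\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{three}]
Label the spins $-1,0,1$, with $0$ the only mark. For $j=L,L-1,\dots,1$ define
$$
\Theta_j=2+\sum_{i>j}\kappa_i,\qquad \kappa_j=3e^{2\Theta_j}\log(20L).
$$
Then choose the block sizes $n_1,n_2,\dots,n_L$ in turn so that, with
$n_{<j}=\sum_{i<j}n_i$,
\begin{equation}\label{sizes}
n_j\ge2\kappa_j\qquad\mbox{and}\qquad
\frac{\kappa_j^2(n_{<j}^2+n_{<j})}{n_j}\le\frac{10^{-3}}L .
\end{equation}
Put $J_j=\kappa_j/n_j\le1/2$ and $z_j=e^{-\Theta_j}J_j$, and take $\eta>0$ with
$\eta^2n^3\le10^{-3}$. Let $\alpha_j(\pm1)=\beta_j(\pm1)=1$ and
$\alpha_j(0)=z_j$. With $M_j=\sum_{v\in V_j}\sigma_v$, set
$$
H(\sigma)=\sum_{i<j}J_jM_iM_j+\eta\sum_{\{u,v\}}\sigma_u\sigma_v .
$$
An ideal update at $v\in V_j$ gives the three spins the weights
$e^{-h},z,e^h$, where $z\in\{0,z_j\}$ and
$$
h=J_j\sum_{i<j}M_i+\sum_{i>j}J_iM_i+\eta\sum_{u\ne v}\sigma_u .
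$$
The first and last terms have absolute value at most $1$, so
$|h|\le\Theta_j$.

The reciprocals of the probabilities of $+1$ and $-1$ are
$1+e^{-2h}+ze^{-h}$ and $1+e^{2h}+ze^h$. Raising another spin changes $(h,z)$
to $(h',z')$ with $h'>h$. We need the first reciprocal to fall and the second
to rise, which is clear if $z'=z$. If $z'\ne z$, the raised spin is in an
earlier block, so $h'>h+J_j$. Also
$|z'-z|=z_j\le e^{-|h|}(1-e^{-2J_j})$, since $J_j\le1/2$. Hence
\begin{align*}
e^{-2h'}+z'e^{-h'}&<e^{-h}(e^{-h-2J_j}+z')\le e^{-2h}+ze^{-h},\\
e^{2h'}+z'e^{h'}&>e^{h}(e^{h+2J_j}+z')\ge e^{2h}+ze^{h}.
\end{align*}
So the ideal updates are strictly monotone.

The scan visits the blocks in the order $V_L,V_{L-1},\dots,V_1$. Suppose that
$r=j<L$ when a scan begins. Then block $j+1$ is triggered while it is scanned,
and each of its updates produces a mark with conditional probability at least
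$z_{j+1}/(3e^{\Theta_{j+1}})=\log(20L)/n_{j+1}$. Block $j$ is cleared next. So
the scan ends with $r=j+1$, except with probability $1/(20L)$. Starting from
$r=1$, a mark is present after $L-1$ scans with probability at least $19/20$.
This proves (ii) of Lemma~\ref{realize}.

For (i), retain in six successive scans the updates in $V,C_0,C_1,C_2,C_0,V$
respectively. By Lemma~\ref{clean} there are no marks during the last scan.
Given the configuration at its start, its outcome has the law
$$
\nu(\sigma)=\prod_v\frac{e^{h_v\sigma_v}}{2\cosh h_v},\qquad
\sigma\in\{-1,1\}^V,
$$
where $h_v$ is the value of $h$ when $v$ is updated. Let $U$ be uniform on
$\{-1,1\}^V$. Under $U$, the spin $\sigma_v$ is independent of $h_v$. When
$v\in V_j$ is updated, the blocks $V_i$ with $i>j$ already hold their final
spins, so
$$
\E_Uh_v^2\le3\Bigl(J_j^2n_{<j}^2+\sum_{i>j}J_i^2n_i+\eta^2n^2\Bigr).
$$
Using $\log\cosh h\le h^2/2$ and (\ref{sizes}), the relative entropy of $U$
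with respect to $\nu$ is
$$
\sum_v\E_U\log\cosh h_v\le
\frac32\Bigl(\sum_j\frac{\kappa_j^2(n_{<j}^2+n_{<j})}{n_j}+\eta^2n^3\Bigr)
\le3\cdot10^{-3}.
$$
Pinsker's inequality gives $\|\nu-U\|<1/10$, which proves (i).
\end{proof}

Both constructions use a rare spin that lies strictly between two common ones.
We do not know whether extra updates can delay worst-case mixing by an
unbounded factor when there are only two spins. In particular, it remains open
whether the logarithm in Theorem~\ref{lattice} can be removed for the mixing
time of the Ising model.

\end{document}
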